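# Quadratic Lyapunov functionals for local integral input-to-state stability of non-autonomous parabolic equations: a converse theorem and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when the local integral input-to-state stability (LiISS) of a scalar parabolic equation can be certified in $L^2$ by a functional $\langle P(t)x,x\rangle$ with $P$ uniformly bounded and coercive. We consider Neumann problems on a bounded domain of $\mathbb R^N$, with bounded, uniformly elliptic diffusion and a uniformly positive damping comparable to a function of time. The source is $b(\xi,t)w(|x|)x$, where $b\ge0$ may be unbounded, and $w$ is nondecreasing and vanishes only at $0$. First, if $w$ has positive increase, as every positive power does, then every system that is LiISS uniformly in the initial time has an explicit local quadratic Lyapunov functional. Then, for $N\ge2$ and $w(\lambda s)\le C\lambda^{4/N}w(s)$ ($\lambda,s\ge1$), we show that positive increase is also necessary for this converse theorem. In particular, the theorem fails for the source $b\,x\ln(1+|x|)$. Finally, for $N\ge2$ and $m$ close to $1$, we construct systems with bounded coefficients and source $b|x|^{m-1}x$ that are stable on a fixed ball, while quadratic functionals of a given condition number are valid only up to radius $e^{-\vartheta/(m-1)}$. This exponent is optimal up to a logarithmic factor.

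*Key words:* integral input-to-state stability, non-autonomous system, parabolic equation, converse Lyapunov theorem, Foguel operator

## 1 Introduction

Integral input-to-state stability (iISS), due to Sontag [1], bounds the state of a control system by a decaying transient plus an integral of the input. For ordinary differential equations, it is equivalent to the existence of a Lyapunov function [2]. Converse theorems for related notions are available in infinite dimensions [3, 4], but they do not prescribe the form of the functional. For partial differential equations (PDEs), the functional is usually sought among quadratic forms.

For non-autonomous systems with superlinear terms, Bi, Deng, Zheng, and Zhu [5] developed a Lyapunov approach to local iISS (LiISS). Their Hilbert space criterion [5, Theorem 2] asks for a uniformly bounded and coercive family $P(t)$ such that $V=\langle P(t)x,x\rangle$ satisfies

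$$\dot V\le-a_1(t)\|x\|^2+a_2(t)\left(\|x\|^{m_1}+\|x\|^{m_2}\right)+\zeta(\|u\|),\tag{1}$$

where $m_1,m_2>2$, $\int_0^\infty a_1=\infty$, and $a_2$ is at most a multiple of $a_1$. They apply it to a parabolic Neumann problem with $P$ a multiple of the identity. This raises the question of how far the freedom in $P(t)$ reaches. Does every stable equation of that type have a quadratic LiISS Lyapunov functional (LiISS-LF)?

For exponentially stable linear autonomous systems with bounded input operators, Mironchenko and Schwenninger [6] showed that a coercive quadratic functional exists exactly when the semigroup is similar to a contraction semigroup. They also note that the known analytic counterexamples do not come from PDEs. Lyapunov constructions for time-varying evolution equations are given in [7].

For semilinear heat equations, the $L^2$-critical exponent $1+4/N$ goes back to Weissler [8]. Laister et al. [9] characterized the autonomous monotone sources that allow local existence in Lebesgue spaces. Weights of the form $h(t)|\xi|^{-\gamma}$ are treated in [10], and optimal spaces of initial data in [11]. To our knowledge, the existing results do not decide the question above.

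In this paper, we answer it for the system

$$\begin{aligned}\partial_tx-\operatorname{div}(a\nabla x)+cx&=b\,w(|x|)x+u&&\text{in }\Omega\times(t_0,\infty),\\ a\,\partial_\nu x&=0&&\text{on }\partial\Omega\times(t_0,\infty),\\ x(\cdot,t_0)&=x_0,\end{aligned}\tag{2}$$

where $t_0\ge0$ and $\Omega\subset\mathbb R^N$ is a bounded $C^1$ domain containing $0$. The following assumptions hold throughout.

**(A1)** The functions $a,b,c$ are continuous on $\overline\Omega\times\mathbb R_{\ge0}$, and $b\ge0$. For some $\Lambda\ge1$ and some continuous $g$,
$$\Lambda^{-1}\le a\le\Lambda,\qquad\Lambda^{-1}\le g(t)\le c(\xi,t)\le\Lambda g(t).$$

**(A2)** The function $w:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, nondecreasing, and vanishes exactly at $0$. The map $s\mapsto w(|s|)s$ is locally Lipschitz.

Neither $b$ nor $g$ has to be bounded. Two further conditions are used only where stated.

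**(H1)** $\liminf_{s\to\infty}w(Ks)/w(s)>1$ for some $K>1$.

**(H2)** There is a constant $C_w$ such that $w(\lambda s)\le C_w\lambda^{4/N}w(s)$ for all $\lambda,s\ge1$.

Condition (H1) is called *positive increase* [12]. It holds for $w(s)=s^{m-1}$ with $m>1$. The function $w(s)=\ln(1+s)$ satisfies (H2) but not (H1).

The paper makes three contributions.

1. Under (H1), LiISS uniformly in $t_0$ is equivalent to a Morrey-type condition on $b$, and it implies the existence of an explicit quadratic LiISS-LF on a ball (Theorem 1).
2. If $N\ge2$, (H2) holds, and (H1) fails, then some system (2) is exponentially LiISS but has no quadratic LiISS-LF on any ball (Theorem 2). In this range, (H1) is therefore the exact limit of the quadratic method.
3. For $N\ge2$ and powers $m$ close to $1$, quadratic functionals with a given condition number can miss the true stability radius by a factor exponential in $1/(m-1)$. This happens even for bounded coefficients, within the class studied in [5] (Theorem 3).

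Several ingredients are borrowed. We test the equation on indicators of balls, as in [9]. The Morrey-type condition is a parabolic relative of Adams' trace condition [13], and we exploit it through Hedberg's splitting argument [14]. Weights obtained by integrating a coefficient in time are standard in the construction of strict Lyapunov functions [15]. The counterexamples rest on Foguel's operator [16, 17], for which Packel [18] gave a semigroup analogue. The new step there is to simulate this operator by a scalar heat equation.

Section 2 contains the basic estimates, Section 3 the converse theorem, and Section 4 the counterexamples. Section 5 concludes.

**Notation.** The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ have their usual meaning. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of real $L^2$, and $\|\cdot\|_\infty$, $\|\cdot\|_{1,2}$ for the norms of $L^\infty$ and $W^{1,2}$. The ball in $\mathbb R^N$ with center $\xi$ and radius $\ell$ is $B(\xi,\ell)$. In Sections 2 and 3, $C$ denotes constants that depend only on $\Omega$ and $\Lambda$.

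## 2 Basic estimates for parabolic PDEs with time-varying coefficients

In this section, we derive a necessary condition for stability and a continuation criterion.

Initial states belong to $L^\infty(\Omega)$. Inputs are measurable and bounded on bounded time intervals. By standard theory, system (2) has a unique maximal weak solution that is bounded on compact time intervals. It is continuous in $L^2$, and locally in time $x\in L^2(W^{1,2})$ and $\partial_tx\in L^2((W^{1,2})^*)$. If the maximal time is finite, then $\|x(t)\|_\infty$ is unbounded.

Let $G(t,s)$ be the Neumann evolution family of $\partial_t-\operatorname{div}(a\nabla\cdot)$. Its kernel is nonnegative and has integral $1$ in each space variable.

**Lemma 1** ([19, Theorem 3.21 and Section 4.1]). *For $0<t-s\le1$,*
$$G(\xi,t;\eta,s)\le C(t-s)^{-N/2}\exp\left(-\frac{|\xi-\eta|^2}{C(t-s)}\right).\tag{3}$$
*Consequently, $\|G(t,s)v\|_\infty\le C_G(t-s)^{-N/4}\|v\|$ with $C_G=C_G(\Omega,\Lambda)$.*

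The weakest stability property that we use is the following.

**(B)** There are $R,M>0$ such that, for all $t_0\ge0$, every solution with $u=0$ and $\|x_0\|\le R$ is global and satisfies $\|x(t)\|\le MR$.

For an integer $j\ge0$, an interval $I\subset\mathbb R_{\ge0}$ is called *$j$-short* if $|I|\le4^{-j}$ and $\int_Ig\le1$.

**Lemma 2.** *Assume (B). There are $\rho,\Gamma>0$, depending only on $\Omega,\Lambda,R,M$, such that, with $w_j:=w(\rho2^{jN/2})$,*
$$w_j\int_I\int_{\Omega\cap B(\xi,2^{-j})}b\le\Gamma\,2^{-jN}\tag{4}$$
*for all $\xi\in\mathbb R^N$, all $j\ge0$, and all $j$-short intervals $I$.*

*Proof.* Let $I=[t_0,t_1]$, $\ell=2^{-j}$, $B=\Omega\cap B(\xi,\ell)$, and $B'=\Omega\cap B(\xi,K\ell)$. By (3), we can fix $K=K(\Omega,\Lambda)$ with the following property for $0<t-s\le\ell^2$: if one space variable of $G$ lies in $B$, then its integral over $B'$ in the other variable is at least $1/2$.

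Put $v_K=|B(0,K)|$ and $\lambda=R(v_K\ell^N)^{-1/2}$. Take $x_0=\lambda\mathbf 1_{B'}$ and $u=0$, so that $\|x_0\|\le R$. The solution is nonnegative. Since $c\le\Lambda g$, comparison gives
$$e^{\Lambda}x(t)\ge G(t,t_0)x_0+\int_{t_0}^tG(t,s)\big(b\,w(x)x\big)(s)\,ds,\qquad t\in I.$$
By the first term, $x\ge e^{-\Lambda}\lambda/2=\rho2^{jN/2}$ on $B\times I$, where $\rho:=e^{-\Lambda}R/(2\sqrt{v_K})$. Integrating the second term over $B'$ yields
$$\tfrac14e^{-2\Lambda}\lambda w_j\int_I\int_Bb\le\int_{B'}x(t_1)\le MR(v_K\ell^N)^{1/2}=M\lambda v_K\ell^N.$$
This is (4) with $\Gamma=4e^{2\Lambda}Mv_K$. ∎

Covering $\mathbb R^N$ by a lattice of balls of radius $2^{-j}$ shows that (4) implies
$$\int_I\int_\Omega2^{jN}e^{-4^j|\xi-\eta|^2/C}\,b(\eta,s)\,d\eta\,ds\le\frac{C'\Gamma}{w_j}\tag{5}$$
for every $j$-short $I$, where $C'$ depends only on $C$ and $N$.

The next lemma will turn $L^2$ bounds into global existence.

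**Lemma 3.** *Suppose that a solution has finite maximal time $T$ and that $\|x(t)\|\le r$ on $[t_0,T)$. Then there are $t_n\to T$ and $\lambda_n\to\infty$ such that, for every positive sequence $\tau_n\to0$,*
$$\frac34\le\frac{C_G\,r}{\lambda_n\tau_n^{N/4}}+w(\lambda_n)\left\|\int_{t_n-\tau_n}^{t_n}G(t_n,s)b(s)\,ds\right\|_\infty+o(1).\tag{6}$$

*Proof.* Let $T_n\uparrow T$ and $\lambda_n=\sup_{[t_0,T_n]}\|x\|_\infty$. Choose $t_n\le T_n$ with $\|x(t_n)\|_\infty\ge3\lambda_n/4$. Then $\lambda_n\to\infty$ and $t_n\to T$. Since $c\ge0$, for large $n$ we have
$$|x(t_n)|\le G(t_n,t_n-\tau_n)|x(t_n-\tau_n)|+\int_{t_n-\tau_n}^{t_n}G(t_n,s)\big(\lambda_nw(\lambda_n)b(s)+|u(s)|\big)\,ds.$$
Apply Lemma 1 and divide by $\lambda_n$. ∎

## 3 Quadratic LiISS-LFs of non-autonomous parabolic PDEs

### 3.1 The converse Lyapunov theorem

First, we fix the stability notions.

**Definition 1.** System (2) is *uniformly LiISS* if there are $R>0$, $\beta\in\mathcal{KL}$, $\alpha,\alpha_0\in\mathcal K_\infty$, and $\gamma,\gamma_0\in\mathcal K$ with the following property. For every $t_0\ge0$, if $\|x_0\|+\alpha_0\big(\int_{t_0}^\infty\gamma_0(\|u\|)\big)\le R$, then the solution is global and
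$$\|x(t)\|\le\beta(\|x_0\|,t-t_0)+\alpha\left(\int_{t_0}^t\gamma(\|u(s)\|)\,ds\right).$$
In particular, it is *exponentially LiISS with constants $(R,M,\mu)$* if $\|x_0\|+\int_{t_0}^\infty\|u\|\le R$ implies global existence and
$$\|x(t)\|\le Me^{-\mu(t-t_0)}\|x_0\|+M\int_{t_0}^t\|u(s)\|\,ds.\tag{7}$$

The definition in [5] uses only $t_0=0$. We allow every $t_0$ because a functional with time-uniform bounds gives stability uniformly in $t_0$.

**Definition 2.** Let $P(t)$ be self-adjoint operators on $L^2(\Omega)$ with $\mathrm{Id}\le P(t)\le\kappa\,\mathrm{Id}$. We call $V=\langle P(t)x,x\rangle$ a *quadratic LiISS-LF with condition number $\kappa$ and radius $r>0$* if it is locally absolutely continuous along solutions and
$$\dot V\le-g_1(t)\|x\|^2+\zeta(\|u\|)\quad\text{for a.e. }t\text{ with }\|x(t)\|\le r.\tag{8}$$
Here $\zeta\in\mathcal K$, and $g_1\ge0$ is locally integrable with $\int_0^\infty g_1=\infty$.

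**Remark 1.** Inequality (1) implies (8) for small $r$. Our converse theorem yields the local inequality (8). It does not assert (1) on the whole space, nor differentiability of $P$ in operator norm. Our counterexamples use only that $V$ cannot increase along small strong solutions with zero input. Hence they also apply to the functionals of [5, Theorem 2].

Now, we state the converse theorem.

**Theorem 1.** *Let $N\ge1$ and assume (H1). The following are equivalent:*

*(i) system (2) is uniformly LiISS;*

*(ii) property (B) holds;*

*(iii) condition (4) holds for some $\rho,\Gamma>0$;*

*(iv) system (2) is exponentially LiISS and has a quadratic LiISS-LF with condition number $2$.*

*Moreover, if $w(s)=s^{m-1}$ with $1<m\le2$ and (B) holds, then the functional can be chosen with radius $(\vartheta_1(m-1))^{1/(m-1)}$, where $\vartheta_1=\vartheta_1(\Omega,\Lambda,R,M)>0$.*

### 3.2 Constructing quadratic LiISS-LFs

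Given $\rho>0$, define the nondecreasing function
$$\Theta(s):=\sup_{k\ge0}\;w(s2^{kN/2})\sum_{j\ge k}w_j^{-1}\in[0,\infty].$$
To prove Theorem 1, we need two lemmas and a proposition. The first lemma is the only place where (H1) enters.

**Lemma 4.** *Under (H1), $\Theta(s)\to0$ as $s\to0$.*

*Proof.* Iterating (H1) gives $\theta>0$ such that, for every $s_0>0$, there is $C(s_0)$ with
$$w(s')\le C(s_0)(s'/s'')^\theta w(s''),\qquad s_0\le s'\le s''.$$
Taking $s_0=\rho$ shows that $\sup_kw_k\sum_{j\ge k}w_j^{-1}<\infty$. For any $s_0>0$ and $s\le\rho$, we distinguish whether $s2^{kN/2}\le s_0$ or not, and obtain
$$\frac{w(s2^{kN/2})}{w_k}\le\max\left\{\frac{w(s_0)}{w(\rho)},\,C(s_0)\Big(\frac s\rho\Big)^\theta\right\}.$$
Let $s\to0$ and then $s_0\to0$. ∎

Let $\Delta$ be the Neumann Laplacian. Put $S_{-1}=0$ and, for $j\ge0$,
$$S_j=e^{4^{-j}\Delta},\qquad D_j=S_j-S_{j-1},\qquad A_j=S_j+S_{j-1}.$$
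Since $A_jD_j=S_j^2-S_{j-1}^2$, we have $x=\sum_jA_jD_jx$ in $L^2$. The kernel of $A_j$ is symmetric and nonnegative, has mass at most $2$, and is bounded by $C2^{jN}e^{-4^j|\xi-\eta|^2/C}$. Therefore
$$|D_jv|\le A_j|v|,\qquad(A_j|v|)^2\le2A_j(v^2),\qquad\|A_jv\|_\infty\le C2^{jN/2}\|v\|.\tag{9}$$

**Lemma 5.** *The following inequalities hold:*
$$\sum_j\|D_jx\|^2\le\|x\|^2,\qquad\sum_j4^j\|D_jx\|^2\le C\|x\|_{1,2}^2,\qquad\Big\|\sum_jD_jv_j\Big\|_{1,2}^2\le C\sum_j4^j\|v_j\|^2.$$

*Proof.* On an eigenfunction of $-\Delta$ with eigenvalue $\lambda$, the operator $D_j$ acts as a number $\delta_j\ge0$. We have $\sum_j\delta_j=1$, $\delta_0=e^{-\lambda}$, and $\delta_j\le3\cdot4^{-j}\lambda e^{-4^{-j}\lambda}$ for $j\ge1$. Hence
$$\sum_j\delta_j^2\le1,\qquad\sum_j4^j\delta_j^2\le C(1+\lambda),\qquad(1+\lambda)\sum_j4^{-j}\delta_j^2\le C.$$
Expand in eigenfunctions, and use the Cauchy–Schwarz inequality for the third claim. ∎

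**Proposition 1.** *There is $C_*=C_*(\Omega,\Lambda)$ such that, if (4) holds and $r>0$ satisfies*
$$C_*\Gamma\,\Theta(C_*r)\le1,\tag{10}$$
*then system (2) has a quadratic LiISS-LF with condition number $2$ and radius $r$, and is exponentially LiISS.*

*Proof.* **Step 1: The functional.** Put $b_j=w_jA_jb/(C_b\Gamma)$. By (5), we can choose $C_b=C_b(\Omega,\Lambda)$ so that $\int_Ib_j(\xi,s)\,ds\le1/2$ on every $j$-short interval. Define
$$d_j(\xi,t):=\int_t^\infty\exp\left(-\int_t^s(4^j+g)\right)b_j(\xi,s)\,ds.$$
Split $[t,\infty)$ into consecutive intervals on which $4^j+g$ has integral $1$. These intervals are $j$-short, so
$$0\le d_j\le\tfrac12\sum_{n\ge0}e^{-n}\le1,\qquad\partial_td_j=(4^j+g)d_j-b_j.$$
For $\varepsilon\in(0,1]$ to be fixed, set
$$Q(t)x:=\sum_jD_j\big(d_j(t)D_jx\big),\qquad P(t):=\mathrm{Id}+\varepsilon Q(t).$$
Thus
$$V(t,x)=\|x\|^2+\varepsilon\sum_j\int_\Omega d_j(\xi,t)|D_jx|^2\,d\xi.$$
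Lemma 5 gives $0\le Q\le\mathrm{Id}$ and $\|Qx\|_{1,2}\le C\|x\|_{1,2}$. The same bounds hold for the partial sums of $Q$.

**Step 2: The derivative.** Each $D_j$ maps $(W^{1,2})^*$ boundedly into $L^2$, so each summand of $V$ is locally absolutely continuous along solutions. Integrate the derivatives of finitely many summands and pass to the limit. The partial sums of $Qx$ converge in $L^2(W^{1,2})$ by Lemma 5, and the nonnegative series converge by monotone convergence. It follows that $W:=\sum_j\int_\Omega b_j|D_jx|^2$ is locally integrable in time, that $V$ is locally absolutely continuous, and that
$$\dot V=2\langle\partial_tx,Px\rangle+\varepsilon\sum_j(4^j+g)\int_\Omega d_j|D_jx|^2-\varepsilon W.$$

Let $E:=\Lambda^{-1}\|\nabla x\|^2+g\|x\|^2$, so that $E\ge\Lambda^{-1}\|x\|_{1,2}^2$. Tested against $2x$, diffusion and damping contribute at most $-2E$. Tested against $2\varepsilon Qx$, they contribute at most $C\varepsilon E$. By Lemma 5, the middle term above is also at most $C\varepsilon E$. Fixing a small $\varepsilon=\varepsilon(\Omega,\Lambda)$, we get
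$$\dot V\le-E-\varepsilon W+2\int_\Omega b\,w(|x|)\,|x|\,|Px|+4\|x\|\|u\|.\tag{11}$$

**Step 3: The superlinear term.** Let $x\in W^{1,2}$ with $\|x\|\le r$. Put $X_j=A_j|D_jx|$ and $X=\sum_jX_j$. By Lemma 5, $\sum_j\|X_j\|<\infty$, so $X$ is finite a.e. By (9),
$$|x|\le X,\qquad|Px|\le2X,\qquad X_j\le Cr2^{jN/2}.$$
Choose $C_2=C_2(\Omega,\Lambda)$ such that $\sum_{j<k}X_j\le\frac12C_2r2^{(k-1)N/2}$ for all $k\ge1$.

At a given point, let $k\ge0$ be the least integer with $X\le C_2r2^{kN/2}$. By minimality, $\sum_{j<k}X_j\le X/2$, and so $X\le2\sum_{j\ge k}X_j$. The Cauchy–Schwarz inequality gives
$$w(X)X^2\le4\,w(C_2r2^{kN/2})\Big(\sum_{j\ge k}w_j^{-1}\Big)\sum_jw_jX_j^2\le4\,\Theta(C_2r)\sum_jw_jX_j^2.$$
By (9) and the symmetry of $A_j$,
$$w_j\int_\Omega bX_j^2\le2w_j\int_\Omega(A_jb)|D_jx|^2=2C_b\Gamma\int_\Omega b_j|D_jx|^2.$$
Hence the superlinear term in (11) is at most $32C_b\Gamma\Theta(C_2r)W$. For large $C_*$, condition (10) makes this at most $\varepsilon W$. Therefore
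$$\dot V\le-g(t)\|x\|^2+4\|x\|\|u\|\quad\text{whenever }\|x\|\le r.\tag{12}$$
This gives (8) with $\zeta(s)=4rs$.

**Step 4: Stability and global existence.** Since $\|x\|^2\le V\le2\|x\|^2$, inequality (12) gives $\dot V\le-V/(2\Lambda)+4\sqrt V\|u\|$. By continuity, (7) holds with $(R,M,\mu)=(r/4,\,2,\,1/(4\Lambda))$ up to the maximal time, and $\|x\|\le r$ there.

Suppose that this time is finite. In Lemma 3 take $\tau_n=4^{-k_n}$, where $k_n$ is the largest integer with $C_Gr2^{k_nN/2}\le\lambda_n/4$. Then $k_n\to\infty$ and $\lambda_n\le Cr2^{k_nN/2}$. Since $g$ is locally bounded, for large $n$ the interval $[t_n-4^{-j},t_n-4^{-j-1}]$ is $j$-short for every $j\ge k_n$. By (3) and (5), the norm in (6) is at most $C\Gamma\sum_{j\ge k_n}w_j^{-1}$. Thus
$$\tfrac34\le\tfrac14+C\Gamma\Theta(Cr)+o(1).$$
For large $C_*$, this contradicts (10). ∎

*Proof of Theorem 1.* The implications (iv)⇒(i)⇒(ii) are immediate, and (ii)⇒(iii) is Lemma 2. Lemma 4 and Proposition 1 give (iii)⇒(iv). If $w(s)=s^{m-1}$ with $1<m\le2$, then
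$$\Theta(C_*r)=\frac{(C_*r/\rho)^{m-1}}{1-2^{-N(m-1)/2}}\le4\max\{1,C_*/\rho\}\frac{r^{m-1}}{m-1}.$$
Together with (10) and Lemma 2, this gives the stated radius. ∎

**Remark 2.** Let $a=c=1$, $b=b(t)$, and $w(s)=s^{m-1}$. Then (4) says that $\int_Ib\le\mathrm{const}\cdot|I|^{N(m-1)/4}$ for $|I|\le1$.

For $m<1+4/N$, this allows unbounded $b$. In that case arbitrarily small spatially constant solutions grow at some times, so no time-independent $P$ works.

For $m>1+4/N$ and $b\equiv1$, the condition already fails for intervals starting at $0$. The indicator in the proof of Lemma 2 can be replaced by a smooth bump. Hence [5, Proposition 3] needs the extra restriction $m_i\le1+4/N$ when $N\le3$, in agreement with [8, 9].

## 4 Counterexamples

In this section, we show that (H1) cannot be weakened and that the radius in Theorem 1 is nearly optimal.

**Theorem 2.** *Let $N\ge2$. Suppose that $w$ satisfies (H2) but not (H1). Then there are coefficients $a\equiv1$, $c=g(t)\ge1$, and $b$ satisfying (A1) for which system (2) is exponentially LiISS and has no quadratic LiISS-LF, whatever the radius and the condition number.*

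Theorems 1 and 2 give the following characterization.

**Corollary 1.** *Let $N\ge2$, and fix $\Omega$ and a function $w$ satisfying (H2). Every uniformly LiISS system (2) has a quadratic LiISS-LF if and only if $w$ satisfies (H1).*

**Remark 3.** The coefficient $b$ in Theorem 2 must be unbounded. Indeed, (H2) gives $w(s)\le\epsilon+C_\epsilon s^{4/N}$ for every $\epsilon>0$. For bounded $b$, the Gagliardo–Nirenberg inequality then makes $\|x\|^2$ an LiISS-LF on some ball. The next result shows that such balls can be far smaller than the true region of stability.

**Theorem 3.** *Let $N\ge2$. There are $R,M>0$, depending only on $N$, with the following property. For every $\kappa\ge1$ there are $\vartheta_2>0$ and $m_\kappa>1$, depending on $\kappa$ and $\Omega$, such that for each $m\in(1,m_\kappa)$ some system (2) with $w(s)=s^{m-1}$ satisfies:*

*(i) $a\equiv1$, $c\ge1$ is constant, and $b$ is bounded and periodic in time;*

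*(ii) the system is exponentially LiISS with constants $(R,M,1/2)$;*

*(iii) every quadratic LiISS-LF with condition number $\kappa$ has radius at most $e^{-\vartheta_2/(m-1)}$.*

Fix $\kappa\ge2$, and consider the systems with $\Lambda=1$ and these stability constants. By Theorems 1 and 3, in the worst case the best radius $r$ satisfies
$$\frac1{m-1}\lesssim\ln\frac1r\lesssim\frac1{m-1}\ln\frac1{m-1}\qquad(m\downarrow1).$$

### 4.1 A heat equation that simulates Foguel's operator

Let $(e_i)_{i\ge0}$ and $(e_i')_{i\ge0}$ be the standard bases of the two summands of $\ell^2\oplus\ell^2$, and put $e'_{-1}=0$. Define
$$Fe_i=e_{i+1}+\mathbf 1_{\{3,9,27,\dots\}}(i)\,e_i',\qquad Fe_i'=e'_{i-1}.$$
Foguel's theorem [16], in the form given by Halmos [17], states that $F$ is power bounded, with $\|F^n\|\le2$, and is not similar to a contraction.

Let $F_d$ be the compression of $F$ to $\mathcal H_d:=\operatorname{span}\{e_i,e_i':i\le d\}$. All matrix entries are nonnegative, so $\|F_d^n\|\le2$ as well.

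**Lemma 6.** *For every $\kappa\ge1$ there is $d\ge1$ with the following property. Put $L=\lceil8\kappa d\rceil$, and let $P_0,\dots,P_L$ be symmetric operators on $\mathcal H_d$ with $\mathrm{Id}\le P_i\le\kappa\,\mathrm{Id}$. Then some $i<L$ and some unit vector $v$ satisfy*
$$\langle P_{i+1}F_dv,F_dv\rangle\ge\langle P_iv,v\rangle+\frac1{2d}.$$

*Proof.* Suppose that for every $d$ some family violates the conclusion. Its average $\bar P_d=L^{-1}\sum_{i<L}P_i$ then satisfies
$$F_d^*\bar P_dF_d\le\bar P_d+\Big(\frac1{2d}+\frac{4\kappa}L\Big)\mathrm{Id}\le\bar P_d+\frac1d\,\mathrm{Id}.$$
Extend $\bar P_d$ by the identity on $\mathcal H_d^\perp$, and take a subsequential weak operator limit $\bar P$. Then $\mathrm{Id}\le\bar P\le\kappa\,\mathrm{Id}$. For finitely supported $v$ and large $d$ we have $F_dv=Fv$, so $F^*\bar PF\le\bar P$. Thus $\bar P^{1/2}F\bar P^{-1/2}$ is a contraction, contrary to Foguel's theorem. ∎

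**Lemma 7.** *Let $N\ge2$. There is $C_0=C_0(N)\ge1$ such that for every $\kappa\ge1$ one can find numbers $T,\delta>0$ and $k\ge g_*\ge1$, a ball $B_*$ centered at $0$, and a continuous $q:\mathbb R^N\times\mathbb R\to[0,k]$ vanishing outside $B_*\times(0,T)$, with the following properties. On every bounded $C^1$ domain $O\supset B_*$, the Neumann evolution family $U$ of $\partial_ty=\Delta y+(q-g_*)y$ satisfies:*

*(i) $\|U(t,s)\|\le C_0$ for $0\le s\le t\le T$;*

*(ii) for every self-adjoint family with $\mathrm{Id}\le P(t)\le\kappa\,\mathrm{Id}$, there are $s<t$ in $[0,T]$ and $y_0\in L^\infty\cap W^{1,2}$ with $\|y_0\|=1$ such that*
$$\langle P(t)y,y\rangle>\langle P(s)y_0,y_0\rangle\quad\text{whenever }\|y-U(t,s)y_0\|\le\delta.$$

*Proof.* Take $d$ and $L$ from Lemma 6, and put $\delta=1/(40\kappa d)$.

**Step 1: $F_d$ as a product of four scaled projections.** Regard $\mathbb Z^2$ as a subset of $\mathbb R^N$. For $0\le i\le d$, place $e_i$ at the site $(4i,0)$ and $e_i'$ at the site $(4i,4)$. Let $Z_0$ be the set of sites.

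Draw a directed segment from the site of each basis vector to the site of each basis vector in its image under $F_d$. Thus the lower row runs to the right, the upper row runs to the left, and rungs go upward at $i=3,9,27,\dots$. The segments are distinct edges of the grid $4\mathbb Z^2$.

For $l=1,2,3$, let $Z_l$ consist of the points reached after distance $l$ along a segment. Read the index $l$ modulo $4$. A point of $Z_l$ and a point of $Z_{l+1}$ are at distance $1$ exactly when the second follows the first on a segment. Coordinate sums on $Z_l$ have the parity of $l$. Hence $Z_l\cap Z_{l+1}=\emptyset$, and distinct points of $Z_l$ are at least $\sqrt2$ apart.

Let $\psi\ge0$ be the normalized first Dirichlet eigenfunction of $B(0,2/3)$, extended by zero, and let $\lambda_*$ be its eigenvalue. Put $\psi_z=\psi(\cdot-z)$. Since $\psi$ is radial and $1<4/3<\sqrt2$, distinct lattice points satisfy
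$$\langle\psi_z,\psi_{z'}\rangle=\begin{cases}\omega,&|z-z'|=1,\\0,&\text{otherwise},\end{cases}$$
where $\omega=\omega(N)\in(0,1)$.

Let $\Pi_l$ be the orthogonal projection onto $\operatorname{span}\{\psi_z:z\in Z_l\}$, and put $\Phi_l=\omega^{-1}\Pi_l$. Let $J:\mathcal H_d\to L^2$ be the isometry that sends the basis vector at the site $z$ to $\psi_z$. For $z\in Z_l$, the function $\Phi_{l+1}\psi_z$ is the sum of $\psi_{z'}$ over the successors $z'$ of $z$. Consequently,
$$\Phi_0\Phi_3\Phi_2\Phi_1J=JF_d.\tag{13}$$

Every product of cyclically consecutive factors $\Phi_l$ has norm at most $2\omega^{-7}$. Indeed, at most four factors are needed to reach the range of $J$. Complete cycles then act as a power of $F_d$, and at most three factors remain.

**Step 2: Projections as heat flows.** Put
$$B_l=\bigcup_{z\in Z_l}B(z,2/3),\qquad\chi_l=\min\{1,\operatorname{dist}(\cdot,B_l)\}.$$
Choose $B_*$ to contain the supports of all the functions $1-\chi_l$. Let $H_{l,k}=-\Delta+k\chi_l$ on $O$, with Neumann conditions. Let $H_l$ be $-\Delta$ on $B_l$, with Dirichlet conditions. We claim that
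$$\big\|(H_{l,k}+1)^{-1}-(H_l+1)^{-1}\oplus0\big\|\to0\quad(k\to\infty),\quad\text{uniformly in }O.\tag{14}$$
This is the classical large-coupling limit, and we check its uniformity.

Take any domains $O_k\supset B_*$ and unit vectors $h_k\in L^2(O_k)$. The function $v_k=(H_{l,k}+1)^{-1}h_k$ satisfies
$$\|v_k\|_{1,2}^2+k\int\chi_lv_k^2\le1.$$
In particular, its $L^2$ norm outside $B_*$ tends to $0$. Along a subsequence, $v_k\to v$ strongly in $L^2(B_*)$ and weakly in $W^{1,2}(B_*)$, and $h_k\rightharpoonup h$ in $L^2(B_l)$. The limit $v$ vanishes a.e. outside $B_l$, so $v\in W_0^{1,2}(B_l)$. Testing the equation with functions from this space gives $v=(H_l+1)^{-1}h$. By compactness, $(H_l+1)^{-1}(h_k|_{B_l})\to v$ as well. This proves (14).

Apply the continuous function $s\mapsto e^{\tau(1-1/s)}$, with value $0$ at $0$, to both operators in (14). Polynomial approximation on $[0,1]$ shows that $e^{-\tau H_{l,k}}\to e^{-\tau H_l}\oplus0$ in norm, uniformly in $O$. Moreover, $e^{\tau(\lambda_*-H_l)}\oplus0\to\Pi_l$ in norm as $\tau\to\infty$. Put
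$$g_*:=k-\lambda_*-\tau^{-1}\ln(1/\omega).$$
Choose first $\tau$ and then $k$ large. Then $g_*\ge1$, and
$$\widetilde\Phi_l:=\exp\big(\tau(\Delta+k(1-\chi_l)-g_*)\big)=\omega^{-1}e^{\tau(\lambda_*-H_{l,k})}$$
is as close to $\Phi_l$ in norm as we wish, for all $l$ and $O$.

**Step 3: The potential.** Put $T=4L\tau$ and $\theta_i=4i\tau$. For $n=1,\dots,4L$, let $q=k(1-\chi_{n\bmod4})$ during the stage $((n-1)\tau,n\tau)$.

Each $U(t,s)$ is a product of consecutive full stages and at most two partial stages. By self-adjointness, a partial stage has norm at most $\max\{1,\|\widetilde\Phi_l\|\}\le2/\omega$. Since $L$ is fixed, Steps 1 and 2 allow us to ensure that
$$\|U(t,s)\|\le4\omega^{-2}(2\omega^{-7}+1),\qquad\|U(\theta_{i+1},\theta_i)J-JF_d\|\le\delta/2.$$

To make $q$ continuous, multiply it by a continuous cutoff in time with values in $[0,1]$. Let the cutoff vanish at every $n\tau$ and equal $1$ outside a set of measure $\epsilon'$. By Duhamel's formula, each $U(t,s)$ changes by at most $ke^{kT}\epsilon'$. For small $\epsilon'$ we obtain (i) with $C_0=13\omega^{-9}$, and also $\|U(\theta_{i+1},\theta_i)J-JF_d\|\le\delta$.

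For (ii), apply Lemma 6 to $P_i=J^*P(\theta_i)J$. Take $s=\theta_i$, $t=\theta_{i+1}$, and $y_0=Jv$. If $\|y-U(t,s)y_0\|\le\delta$, then $\|y-JF_dv\|\le2\delta$. Since $\|JF_dv\|\le2$,
$$\langle P(t)y,y\rangle\ge\langle P_{i+1}F_dv,F_dv\rangle-10\kappa\delta\ge\langle P(s)y_0,y_0\rangle+\frac1{4d}.\qquad∎$$

### 4.2 Parabolic PDEs with weakly superlinear terms

Next, we show that Lemma 7 survives a nonlinearity that is almost constant over a long range of amplitudes. With the data of that lemma, consider the Neumann problem
$$\partial_ty=\Delta y-g_*y+q\,\widetilde w(|y|)y+u\quad\text{on }O=\ell^{-1}\Omega\supset B_*,\tag{15}$$
where $0<\ell\le1$ and $\widetilde w$ satisfies (A2). Put $C_1=C_0+1$.

**Lemma 8.** *There is $\epsilon=\epsilon(\kappa,\Omega)\in(0,1)$ such that the following holds whenever*
$$\widetilde w(z)\le1+\epsilon+\epsilon z^{4/N}\quad\text{for all }z\ge0.\tag{16}$$

*(i) If $0\le s<t\le T$ and $\eta:=\|y(s)\|+\int_s^t\|u\|\le1$, then the solution of (15) exists on $[s,t]$ and satisfies $\|y\|\le C_1\eta$ there.*

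*(ii) Suppose in addition that $0<r\le1$ and*
$$\widetilde w(\epsilon r)\ge1-\epsilon.\tag{17}$$
*Then, for every self-adjoint family with $\mathrm{Id}\le P\le\kappa\,\mathrm{Id}$, some zero-input solution on some $[s,t]\subset[0,T]$ satisfies $\|y\|\le C_1r$ and*
$$\langle P(t)y(t),y(t)\rangle>\langle P(s)y(s),y(s)\rangle.$$

*Proof.* Let $p=2+4/N$, let $p'$ be its conjugate exponent, and write $[\,\cdot\,]_p$ for the norm of $L^p(B_*\times(s,t))$. The constants $K_1,K_2,K_3$ below depend only on $N$ and $\kappa$.

Consider the linear problem
$$\partial_tz=\Delta z+(\widetilde q-g_*)z+u+h,$$
where $0\le\widetilde q\le k$ and $h$ vanishes outside $B_*$. The energy inequality, Gronwall's lemma, and the Gagliardo–Nirenberg inequality $\int_{B_*}|z|^p\le C(B_*)\|z\|^{4/N}\|z\|_{1,2}^2$ give
$$\sup_{[s,t]}\|z\|+[z]_p\le K_1\Big(\|z(s)\|+\int_s^t\|u\|+[h]_{p'}\Big).\tag{18}$$

(i) We first work on any interval $[s,t]$ on which the solution exists. It solves the linear problem with
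$$\widetilde q=q\min\{\widetilde w(|y|),1\},\qquad h=q\,(\widetilde w(|y|)-1)_+\,y.$$
By (16), $[h]_{p'}\le K_2\epsilon([y]_p+[y]_p^{p-1})$. Choose $\epsilon$ so that $K_1K_2\epsilon(1+(3K_1)^{p-2})\le1/2$. By (18), the bound $[y]_p\le3K_1$ then implies $[y]_p\le2K_1\eta$. Since $[y]_p$ is continuous in $t$ and vanishes at $t=s$, we obtain
$$[y]_p\le2K_1\eta,\qquad[h]_{p'}\le K_3\epsilon\eta.\tag{19}$$

Write $y=y_1+y_2$, where $y_1$ is generated by $y(s)$ and $u$, and $y_2$ is generated by $h$. Since $\widetilde q\le q$, comparison gives
$$|y_1(t)|\le U(t,s)|y(s)|+\int_s^tU(t,s')|u(s')|\,ds'.$$
Hence $\|y_1\|\le C_0\eta$. By (18) and (19), $\|y_2\|\le K_1K_3\epsilon\eta\le\eta$ for small $\epsilon$.

It remains to exclude blow-up. By scaling, the constant $C_G$ for the Laplacian on $\Omega$ is also valid on $\ell^{-1}\Omega$. Apply Lemma 3 with $r=C_1$ and $\tau_n=(4C_GC_1/\lambda_n)^{4/N}$. The norm in (6) is at most $k\tau_n$, so (16) gives
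$$\tfrac34\le\tfrac14+k\epsilon(4C_GC_1)^{4/N}+o(1).$$
This is impossible for small $\epsilon$.

(ii) Take $s,t,y_0$ from Lemma 7(ii), and solve (15) with $y(s)=ry_0$ and $u=0$. By (i), $\|y\|\le C_1r$. The difference $y-rU(\cdot,s)y_0$ solves the linear problem with potential $q$, zero initial state, and forcing $h'=q(\widetilde w(|y|)-1)y$. Treating $|y|\le\epsilon r$ and $|y|>\epsilon r$ separately, we get from (17) that
$$|h'|\le|h|+k\epsilon(r+|y|)\mathbf 1_{B_*}.$$
By (18) and (19), $\|y(t)/r-U(t,s)y_0\|\le\delta$ for small $\epsilon$, independently of $r$. Lemma 7(ii) completes the proof. ∎

We now transfer (15) to $\Omega$. Let $\sigma\ge1$ be so large that $\ell=\sigma^{-2/N}$ satisfies $\ell B_*\subset\Omega$ and $\ell^2T\le1$. A *$(\kappa,\sigma)$-block* starting at $t_*$ is the following choice of coefficients on $[t_*,t_*+\ell^2T]$:
$$a=1,\qquad c=\frac{g_*}{\ell^2},\qquad b(\xi,t)=\frac{q\big(\xi/\ell,(t-t_*)/\ell^2\big)}{\ell^2\,w(\sigma)}.$$
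The substitution $x(\xi,t)=\sigma y(\xi/\ell,(t-t_*)/\ell^2)$ turns (2) into (15) with
$$\widetilde w(z)=\frac{w(\sigma z)}{w(\sigma)}.$$
It preserves the $L^2$ norm of the state and the time integral of the $L^2$ norm of the input. We call the block *good* if $\widetilde w$ satisfies (16).

**Lemma 9.** *Put $T_0=2\ln(eC_1)$, and start a good block at each time $nT_0$, $n\ge1$. Outside the blocks, let $a=1$ and $b=0$, and extend $c=g(t)$ continuously with $g\ge1$. Then (A1) holds with $\Lambda=1$, and system (2) is exponentially LiISS with*
$$M=(eC_1)^2,\qquad R=\frac1{2M},\qquad\mu=\frac12.$$

*Proof.* The blocks are disjoint because $T_0\ge2$. The function $b$ is continuous because $q$ vanishes at the times $0$ and $T$. Between blocks, the energy inequality gives
$$\|x(t)\|\le e^{-(t-s)}\|x(s)\|+\int_s^te^{-(t-s')}\|u(s')\|\,ds'.$$
A block has length at most $1$. Hence, by Lemma 8(i), the same inequality holds inside a block with an extra factor $eC_1$, provided that $\eta\le1$.

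An interval of length $\theta$ meets at most $\theta/T_0+2$ blocks, and $(eC_1)^{\theta/T_0+2}e^{-\theta}=Me^{-\theta/2}$. Composing the inequalities therefore gives (7). The proviso holds by induction over the blocks, since (7) gives $\eta\le MR+R\le1$ on the next block. ∎

*Proof of Theorem 2.* For $n\ge1$, let $\kappa=n$, $r=1/n$, and $\epsilon=\epsilon(n,\Omega)$. Choose $K\ge1$ with $2C_wK^{-4/N}\le\epsilon$. Since (H1) fails for the ratio $K/(\epsilon r)$, there are arbitrarily large $\sigma$ with
$$w(K\sigma)\le(1+\epsilon)\,w(\epsilon r\sigma).$$
Fix one that is large enough to define a block, and call it $\sigma_n$.

By monotonicity, $\widetilde w(z)\le1+\epsilon$ for $z\le K$, and $\widetilde w(\epsilon r)\ge1-\epsilon$. For $z>K$, condition (H2) gives
$$\widetilde w(z)\le2C_w(z/K)^{4/N}\le\epsilon z^{4/N}.$$
Thus (16) and (17) hold.

Start the $(n,\sigma_n)$-block at time $nT_0$. By Lemma 9, the resulting system is exponentially LiISS. Suppose that it has a quadratic LiISS-LF with condition number $\kappa'$ and radius $r'$. Choose $n\ge\max\{\kappa',C_1/r'\}$, and transfer $P$ to the $n$-th block by the isometric scaling. Lemma 8(ii) gives a zero-input solution that stays in the ball of radius $r'$ and along which $V$ ends higher than it starts. This contradicts (8). ∎

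*Proof of Theorem 3.* Fix $\kappa$, let $\epsilon=\epsilon(\kappa,\Omega)$, and fix a sufficiently large $\sigma$. Here $\widetilde w(z)=z^{m-1}$. If $\theta:=N(m-1)/4\le\epsilon$, then Young's inequality gives $z^{m-1}\le1-\theta+\theta z^{4/N}$, so the block is good. Repeat this block at all times $nT_0$, $n\ge0$, and take $c\equiv g_*/\ell^2$. Lemma 9, after a shift of time by $T_0$, gives (i) and (ii).

For $m$ close to $1$, the number $r=\epsilon^{-1}(1-\epsilon)^{1/(m-1)}$ is at most $1$ and satisfies (17). By Lemma 8(ii), every quadratic LiISS-LF with condition number $\kappa$ has radius less than
$$C_1r\le C_1\epsilon^{-1}e^{-\epsilon/(m-1)}.$$
This proves (iii) with $\vartheta_2=\epsilon/2$, once $m_\kappa$ is close enough to $1$. ∎

## 5 Conclusion

In this work, we determined how far the quadratic Lyapunov method of [5], in its local form, extends for the parabolic systems (2) under (A1) and (A2). If $w$ has positive increase, a time-varying quadratic functional exists for every uniformly LiISS system. For $N\ge2$ and under (H2), this fails for every other $w$, because a scalar heat equation can then simulate Foguel's operator. The same mechanism makes functionals with a fixed condition number exponentially conservative for powers close to $1$.

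Two questions remain open. The counterexamples use two rows of potential wells moving in opposite directions, so they do not cover $N=1$. In addition, a factor $\ln(1/(m-1))$ separates the exponents in Theorems 1 and 3.
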